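# Exact Work Accounting via Iterated Audits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional Reward Splitting estimates mining power from published workshares, and needs on the order of $\delta^{-2}$ of them for relative error $\delta$. We show that the number of published workshares can be made almost independent of the accuracy.

We introduce *Tally*, a non-interactive protocol in the random oracle model. A miner is credited for a batch of $m$ workshares by publishing $O(\log^* m)$ of them and $O(\log m)$ hash values, both in expectation. The accounting is exact. An honest miner is credited for every workshare, and no strategy obtains more credit in expectation than it finds workshares, up to a negligible term. Tally uses no randomness beacon. In exchange, at most $m/4$ further workshares wait for the next payout.

Settling those as well gives a stand-alone proof of work whose cost is fixed up to error $\delta$ and whose verifier checks $O(\log\frac1\delta\,\log^*\frac1\delta)$ workshares in the worst case. This is optimal up to the $\log^*$ factor. With static mining power, on a safe and live ledger with timestamps, splitting rewards in proportion to credit is approximately fair and an approximate Nash equilibrium, in expectation. Only mining queries count as work. The results are asymptotic, and our constants are far too large for deployment.

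## 1 Introduction

A proof-of-work (PoW) ledger should pay miners in proportion to their work, but it sees only the hashes they publish. FruitChains [15] improves the estimate by rewarding low-difficulty objects as well as blocks. Proportional Reward Splitting (PRS), due to Aumayr, Avarikioti, Karakostas, Kreder, and Shastry [2], uses such objects, called *workshares*, to divide each height's reward.

Aumayr et al. ask how many workshares must be published for the split to be accurate. Their answer is the sampling bound $\Theta(\delta^{-2})$. For example, 3% accuracy against a 15% adversary takes 7,832 workshares, or 612 KB per block. Moving the workshares off-chain saves storage, but miners must still relay and verify all of them, and a new node can no longer recompute past rewards.

A miner could instead commit to its workshares and reveal a few. To our knowledge, the best non-interactive methods [9, 10] reveal on the order of $1/\delta$ objects or more. This is necessary if cheating must be caught with high probability, since a miner who skips a $\delta$ fraction of the work passes $k$ checks with probability about $(1-\delta)^k$.

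For rewards, it is enough that cheating does not pay on average. SmartPool [14] achieves this with a single check, provided that the miner cannot redraw the challenge. A challenge obtained by hashing the commitment can be redrawn for free. Attaching a hard puzzle to the challenge makes redrawing expensive, but it also puts a lottery back into the honest miner's income.

We remove the need for an outside challenge at almost no cost in checks. The design rests on two ideas.

The first is to audit by default. Every part of a batch is due for inspection unless a later workshare happens to *waive* it. An honest miner collects waivers as a by-product of paid work and does not care which parts remain. A cheater needs one particular waiver, and has to do unpaid work to find it.

The second is to audit the audit. The waivers are too many to publish, so the miner commits to them and treats them as further claims to be checked. One such stage turns $n$ claims into $\mathrm{polylog}(n)$ claims, while the cost of cheating shrinks only by a factor $1-O(1/\log n)$. The product of these factors converges, so we can repeat the stage until a constant number of claims remain. Each stage typically adds one workshare to the certificate.

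**Summary of Contributions and Roadmap.**

- We present Tally, which leaves the host chain's fork choice and block production unchanged (Section 3).
- We prove that Tally is exact against adaptive miners with any number of accounts, and that a payout for $m$ workshares publishes $O(\log^* m)$ of them in expectation. We derive fairness and incentive compatibility, in expectation, for proportional splitting by time epochs (Section 4).
- We determine, up to a $\log^*$ factor, how many workshares the verifier of a stand-alone fixed-cost PoW must check (Section 5).

## 2 Model and Notation

### 2.1 Notation and Cryptographic Primitives

A *word* has $\lambda$ bits, and logarithms are binary. We use two independent random oracles.

**Mining.** The oracle $H$ takes a *label* $\alpha$, an index, and $O(1)$ further words, which hold the host's block header and a nonce. A fresh query is a *workshare* with probability $p_f$. The same query may also yield a host block. Every answer includes an independent uniform word, its *tag*. A workshare is always presented together with its hash value. As in the backbone model [13], verifying it only tests whether that value is correct.

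**Digests and coins.** The oracle $G$ produces Merkle digests and labels. On a separate domain, it expands a tag into as many independent *coins* as needed.

**Cost.** Only mining queries count as work. Let $Q$ bound the number of words in all queries, answers, and outputs of an execution, and also the total credit claimed. The adversary is otherwise unrestricted. We write $\mathsf{negl}$ for $O(Q^3 2^{-\lambda})$.

### 2.2 Execution Model

An *account* is a sequence of certificates under one identifier. The verifier keeps a state for each account and processes its certificates in order. Each accepted certificate adds its stated *credit*. Anyone may open any number of accounts.

Only the reward mechanism needs a ledger. There, parties proceed in synchronous rounds and have fixed mining power. Identifiers are public keys, and certificates are signed transactions. We assume the following for some wait time $\omega$, against the coalition under consideration:

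- **Safety.** The stable ledgers of honest parties are prefixes of one another and only grow.
- **Liveness.** An honest transaction sent by round $t$ is in all of them by round $t+\omega$.
- **Clock.** At round $t$, the largest block timestamp in each of them lies in $[t-\omega,t]$.

## 3 The Tally Protocol

### 3.1 Labels, Batches, and Claims

**Labels.** An account starts with the label $G(\mathsf{id})$. The miner *announces* a message $x$ by replacing its current label $\alpha$ with $G(\alpha,x)$. This is a local step, and nothing is sent until the certificate is complete.

Under each label, the miner finds one workshare for each index $1,2,\dots$. A label used during an audit is a *window* and has a fixed quota of workshares. The initial label, and the label reached at the end of each audit, are *free* and have quota $\infty$.

**Batches.** A batch consists of the workshares in the windows of the previous audit, if any, followed by any number of workshares under the current free label. Each position in a batch therefore has a prescribed label and index. To request a payout, the miner announces the batch size $m\ge2$ and the batch's Merkle root.

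**Claims.** A *claim* is a statement that the verifier can check, given a short answer. Claims are grouped into *pages*. The audit starts from one page of $n_0=2^{\ell_0}$ claims, where $\ell_0=\lceil\log m\rceil$. For $k\le m$, the $k$-th claim says that position $k$ holds a workshare with the prescribed label and index. Its answer is that workshare and its Merkle path. The remaining claims are trivially true.

### 3.2 Main Protocol

Fix a sufficiently large absolute constant $\ell_*$. Put $\ell_{i+1}=\lceil 26\log\ell_i\rceil$ and $n_i=2^{\ell_i}$, and let $r$ be the first index with $\ell_r\le\ell_*$. Then $r=O(\log^* m)$. The audit has stages $i=0,\dots,r-1$, and stage $i$ turns pages of size $n_i$ into pages of size $n_{i+1}$.

Within a stage we drop the index $i$ and mark the next stage's quantities with a prime. The claims on a page are numbered by $\mathbb Z_n$.

| Symbol | Value | Description |
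|---|---|---|
| $\eta$ | $1/\ell$ | relative loss |
| $w$ | $\lceil n_0/\ell^6\rceil$ | quota of each window |
| $u$ | $\ell^4$ | trees per page |
| $v$ | $(1+\eta)u$ | cells per table row |
| $z$ | $\ell^9$ | copies of each link claim |
| $c$ | $\lfloor n'/v\rfloor-\ell z$ | claims per bundle |

A stage has four steps.

**Step 1: Seals.** The miner finds $w$ workshares under the current label. Independently for each page, the coins of a workshare make it a *seal* for that page with probability $\min(1,n/w)$. They also supply independent uniform shifts $s_1,\dots,s_c\in\mathbb Z_n$. In one message, the miner announces a seal for every page that has one. The other pages are *opened* and take no further part in the audit.

**Step 2: Waivers.** The miner finds $w$ workshares under the new label. Each sealed page has its own forest of $u$ complete binary trees of depth $\ell$, and the leaves of each tree are numbered by $\mathbb Z_n$. The coins of a workshare *waive* each non-root node independently with probability
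$$\beta=1-2^{-1/w}\le 1/w .$$
After $w$ workshares, nodes are thus waived independently with probability $1/2$. A node is *live* if neither it nor any ancestor is waived.

**Step 3: Tables.** For each sealed page, the miner writes the live nodes into one or more tables, using as few as possible. A table has rows $0,\dots,\ell$ of $v$ cells each, and row $j$ holds nodes of depth $j$.

The first $u$ cells in row $0$ of the first table hold the roots, in order. A cell in row $j<\ell$ also accounts for each child of its node. It gives either a workshare from Step 2 that waives the child, or a pointer to a cell that holds the child, in row $j+1$ of any table of this page. Spare cells in row $\ell$ hold arbitrary leaves, and other spare cells are empty.

In one message, the miner announces the Merkle roots of all tables.

**Step 4: New pages.** Every table defines a new page, which contains the following claims and is padded to size $n'$ with trivially true ones.

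- *Link claims.* For each cell in rows $0,\dots,\ell-1$, there are $z$ copies of the claim that the cell is empty or accounts correctly for both children. For the $u$ root cells, the claim also requires the prescribed root. An answer opens the cell and the cells it points to.
- *Bundle claims.* For each cell in row $\ell$ and each $k\le c$, there is the claim that the cell holds a leaf, say with number $x$, and that claim $x+s_k$ of the old page holds. An answer opens the cell and answers that old claim.

**Certificate validity.** After the last stage, all remaining pages are opened. The certificate contains the announcements and an answer to every claim on every opened page. The verifier recomputes the labels and checks that:

- the batch includes all window positions of the previous audit;
- every announced seal is a workshare with the right label, and a seal for its page;
- every sealed page has at least one table;
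- every answer passes.

It then grants credit $m$, and stores the new windows and the new free label.

**Parameter bounds.** For a stage, put $h=\lfloor un/c\rfloor$ and $\gamma=2ne^{-\ell^2/3}$. For the final pages, put $h_r=\infty$. If $\ell_*$ is large enough, every stage satisfies
$$\ell'\le \ell/2,\qquad uc\ge(1-2\eta)n',\qquad h\le n,\qquad z\le h', \tag{1}$$
$$2n^2\gamma\,\ell^6\le1,\qquad 2z^2\ell^7\le n'. \tag{2}$$
These follow from $n=2^\ell$ and $\ell^{26}\le n'\le2\ell^{26}$. For $z\le h'$, note that $h'\ge\lfloor n'/c'\rfloor$ and that $c'\le2(\ell')^{26}$ is polylogarithmic in $\ell$.

Since $\ell$ at least halves at each stage, $\sum_{i<r}1/\ell_i\le2/\ell_*$. In particular, the quotas of an audit sum to at most $m/4$.

### 3.3 Proportional Reward Splitting Mechanism

Time is divided into epochs of $L$ rounds, and each epoch carries one unit of reward. Let $\mu$ be the expected number of workshares per epoch. A party with a fraction $\phi_j$ of the power uses batches of size $m_j=\lceil(1-\delta)\phi_j\mu\rceil$.

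In epoch $e$, the party audits batch $e-1$, sends its certificate, and completes batch $e$. It then mines under a dummy label until the epoch ends. Each batch names its epoch in its first announcement.

Epoch $e$ is settled at the first block with timestamp above $(e+1)L+\omega$. Its reward is split in proportion to the credit of the accepted certificates that name $e$ and precede this block. Labels occupy a header field that the host ignores.

## 4 Theoretical Analysis

### 4.1 Main Theorem

**Theorem 1 (Security and cost of Tally).** In the model of Section 2.1, the following hold.

1. *Completeness.* Every honest certificate is accepted. After a payout for a batch of size $m$, every workshare that the miner has found for the account has been credited, except for at most $m/4$, which belong to the next batch.
2. *Soundness.* Consider any algorithm and any fixed set of accounts. Let $C$ be the total credit of these accounts, and $N$ the number of mining queries made under their labels. Then
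$$\mathbb E[C]\le p_f\,\mathbb E[N]+\mathsf{negl}.$$
If $N\le N_0$ always, and the verifier limits batches to size $m$, then for $0<\varepsilon\le1$,
$$\Pr[C\ge(1+\varepsilon)p_fN_0]\le e^{-\varepsilon^2p_fN_0/(12m)}+\mathsf{negl}.$$
3. *Size.* In expectation, an honest certificate for a batch of size $m$ has $O(\log^*m)$ workshares and $O(\log m)$ words. Producing it takes $O(m)$ queries to $G$, and checking it takes $O(\log m)$. Except with probability $e^{-\kappa}+\mathsf{negl}$, any given $K$ consecutive honest certificates for batches of size at most $m$ contain $O(K\log^*m+\kappa)$ workshares in total.

Completeness follows from the construction, because every claim of an honest miner has a passing answer. We prove the other two parts below.

### 4.2 Some Simplifying Assumptions

We make three changes to the experiment, which includes the verifier's queries.

- Coins follow their stated distributions exactly, without rounding.
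- Verification of an input that has not been mined always fails.
- The experiment stops if a fresh digest, label, or tag equals a word that has already appeared.

Together these affect an event of probability $O(Q^22^{-\lambda})$, so they change expected credit by $\mathsf{negl}$. They have two consequences.

First, each label has a unique history, and no workshare carries a label before that label is created. The coins of a new workshare are independent of the past. We regard all of them as revealed when the workshare is found.

Second, a digest or tag that occurs in a hashed string cannot be produced afterwards. Hence each cell under a Merkle root can be opened to at most one value. Every digest and valid workshare in such an opening existed when the root was announced.

Call a label *viable* if the announcements in its history are well formed and all seals in them are valid. Viability is settled when the label is created, and all labels of accepted certificates are viable.

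For a page announced by a viable label, call a claim *true* if it has a passing answer whose digests and workshares exist when that label is created. Call it *false* otherwise. By the second consequence, a false claim never passes later. In particular, a bundle claim that refers to a false claim is itself false.

### 4.3 Windows

We identify a workshare with its coins, and write $R_k$ for a multiset of $k$ fresh workshares. A *penalty* is a function $\pi$ from finite multisets of workshares to $[0,b]$ that never increases when a workshare is added, and satisfies
$$\pi(X)-\mathbb E\,\pi(X+R_1)\le1\qquad\text{for all }X. \tag{3}$$
Condition (3) says that one more workshare never saves more, on average, than it costs. For a window with quota $w$, put $\bar\pi=\mathbb E\,\pi(R_w)$.

**Lemma 1.** For a penalty $\pi$, let
$$\Phi(X)=\min(|X|,w)+\bar\pi-\mathbb E\,\pi\big(X+R_{\max(w-|X|,0)}\big).$$
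Then $\Phi(\emptyset)=0$. Adding a fresh workshare raises $\Phi$ by an amount in $[0,b+1]$ whose mean is at most $1$. Moreover,
$$\Phi(X)\ge\min(|X|,w)+\bar\pi-\pi(X). \tag{4}$$

*Proof.* The value at $\emptyset$ is immediate, and (4) follows from monotonicity. If $|X|\ge w$, adding $s$ raises $\Phi$ by $\pi(X)-\pi(X+s)$, and (3) applies.

Otherwise let $k=w-|X|$. The increment is
$$1+\mathbb E\,\pi(X+R_k)-\mathbb E\,\pi(X+s+R_{k-1}).$$
It has mean $1$ and is at most $b+1$. It is nonnegative because monotonicity and (3) give
$$\mathbb E\,\pi(X+s+R_{k-1})\le\mathbb E\,\pi(X+R_{k-1})\le\mathbb E\,\pi(X+R_k)+1. \qquad\square$$

### 4.4 Stages

Put $M_0=n_0$ and $M_{i+1}=M_i/(1-4/\ell_i)$. Since $\sum_{i<r}1/\ell_i\le 2/\ell_*$, we have $M_i\le2n_0$ for all $i$.

Consider the pages of size $n_i$. A set of false claims on them is *admissible* if it lies on one page or has at most $h_i$ elements. Fix a largest admissible set $F_i$ when these pages are announced, and define the *debt*
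$$D_i=M_i|F_i|/n_i .$$
The restriction to admissible sets matters because a cheater may create extra tables to spread its false claims thinly.

Let $X_\alpha$ be the multiset of all workshares found under label $\alpha$ by the end of the experiment.

**Lemma 2.** Every viable window $\alpha$ can be assigned, when it is created, a penalty $\pi_\alpha$ with $b=2n_0$, such that the following holds. If $\alpha$ and $\alpha'$ are the seal and waiver windows of stage $i$ of an accepted certificate, then
$$D_i\le\bar\pi_\alpha,\qquad \pi_\alpha(X_\alpha)\le\bar\pi_{\alpha'},\qquad \pi_{\alpha'}(X_{\alpha'})\le D_{i+1}.$$

*Proof.* Write $F=F_i$ and $A=D_i/(1-\eta)$. By (1), $|F|\le n$, so $A\le2n_0$. Also, by (1) and the definition of $M'$,
$$\frac{M'}{n'}\,(1-\eta)\,\frac{uc|F|}{n}\ \ge\ \frac{(1-\eta)(1-2\eta)}{1-4\eta}\,D_i\ \ge\ A. \tag{5}$$

**The seal window.** Consider a page $P$ that meets $F$, and a seal for it. Let
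$$f_P(x)=|\{k\le c: x+s_k\in F\cap P\}|,\qquad \nu_P=c\,|F\cap P|/n .$$
Call the seal *bad* if $|f_P(x)-\nu_P|>\eta\max(\nu_P,u)$ for some $x\in\mathbb Z_n$.

Each $f_P(x)$ is binomial with mean $\nu_P$, and $\eta^2u=\ell^2$. The Chernoff bound and a union bound over $x$ show that a seal is bad with probability at most $\gamma$. At most $n$ pages meet $F$. Hence a fresh workshare is a bad seal for one of them with probability at most $n^2\gamma/w$.

Set $\pi_\alpha(X)=0$ if $X$ contains a bad seal, and $\pi_\alpha(X)=A$ otherwise. The expected drop in (3) is at most
$$2n_0\,n^2\gamma/w\le2n^2\gamma\,\ell^6\le1 .$$
Furthermore, $\bar\pi_\alpha\ge(1-n^2\gamma)A\ge(1-\eta)A=D_i$. This is the first inequality.

**The waiver window.** Suppose that the announcement creating $\alpha'$ leaves a page that meets $F$ unsealed, or gives such a page a bad seal. We then set $\pi_{\alpha'}\equiv0$. In the former case, a false claim is opened and the certificate is not accepted. In the latter case, $\pi_\alpha(X_\alpha)=0$ and the last two inequalities hold.

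Otherwise, let $f_P$ refer to the announced seals, none of which is bad. It suffices to construct a penalty with $\bar\pi_{\alpha'}\ge A$ and $\pi_{\alpha'}(X_{\alpha'})\le D_{i+1}$.

*Case 1: $|F|>h$.* Then $F$ lies on one page $P$, and $\nu_P>u$. Thus $f_P(x)\ge(1-\eta)c|F|/n$ for every $x$.

Consider the last row of the first table of $P$. A cell that holds a leaf numbered $x$ yields at least $f_P(x)$ false bundle claims. Any other cell yields $c$ of them. The new page of this table therefore has at least $(1-\eta)vc|F|/n$ false claims, whichever leaves the miner chose. By (5), $D_{i+1}\ge A$. The constant penalty $\pi_{\alpha'}\equiv A$ works.

*Case 2: $|F|\le h$.* Now $\nu_P\le u$, so $f_P(x)\le2u$. In the forest of each page $P$ that meets $F$, give every leaf numbered $x$ the weight $f_P(x)$. Let $Z(X)$ be the total weight of the leaves that are live under the waivers of $X$, and set
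$$\pi_{\alpha'}(X)=\frac{M'}{n'}\min(Z(X),z).$$

This function never increases. To check (3), choose at most $z$ live leaves of total weight at least $\min(Z(X),z)$. The function drops only if the new workshare waives one of the at most $z\ell$ non-root nodes on their paths. By (2), the expected drop is at most
$$\frac{z\ell}{w}\cdot\frac{2n_0z}{n'}\le\frac{2z^2\ell^7}{n'}\le1 .$$

Next let $Z=Z(R_w)$. Each leaf is live with probability $1/n$, and $\sum_xf_P(x)=c|F\cap P|$. Hence
$$\mathbb EZ=uc|F|/n\le u^2 .$$

Condition on a given leaf being live. This does not affect the other trees. In its own tree, for each $k=1,\dots,\ell$, there are $2^{k-1}$ leaves that need $k$ more nodes to be unwaived. The conditional mean of $Z$ is therefore at most
$$\mathbb EZ+2u(1+\ell/2)\le2u^2 .$$
It follows that $\mathbb E[Z^2]\le2u^2\,\mathbb EZ$. Since $\min(Z,z)\ge Z-Z^2/(4z)$ and $z=\ell u^2$, we get $\mathbb E\min(Z,z)\ge(1-\eta)\mathbb EZ$. Now (5) gives $\bar\pi_{\alpha'}\ge A$.

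Finally, consider the announced tables. If some link claim is false, its $z$ copies give $|F_{i+1}|\ge z$. Suppose instead that all link claims are true. A node that is live under $X_{\alpha'}$ has no valid waiver. By induction on depth, every such node occupies a cell. Distinct leaves occupy distinct cells, so at least $Z(X_{\alpha'})$ bundle claims are false. Since $z\le h'$, in both situations
$$|F_{i+1}|\ge\min(Z(X_{\alpha'}),z).$$
This is the third inequality. $\square$

### 4.5 Soundness

Give every viable window the potential $\Phi_\alpha$ of Lemma 1, with the penalty of Lemma 2. Give every viable free label the potential $\Phi_\alpha(X)=|X|$. Let $\Psi$ be the sum of these potentials over the accounts in question. This sum includes the labels of all abandoned attempts.

A new label starts with potential zero. A mining query raises $\Psi$ by a nonnegative amount whose conditional mean is at most $p_f$. Hence, at the end of the experiment,
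$$\mathbb E[\Psi]\le p_f\,\mathbb E[N].$$
It remains to show that $C\le\Psi$.

Take an accepted certificate with credit $m$. The debt $D_0$ equals the number of false claims on its initial page. True claims about different positions give different workshares. Writing $w_\alpha$ for the quota of $\alpha$, we get
$$m\le D_0+\sum_{\alpha\text{ in the batch}}\min(|X_\alpha|,w_\alpha).$$
The final pages are opened, so $D_r=0$. Summing the inequalities of Lemma 2 over all stages gives
$$D_0\le\sum_{\alpha\text{ in the audit}}\big(\bar\pi_\alpha-\pi_\alpha(X_\alpha)\big).$$

Among accepted certificates, each label lies in at most one batch and at most one audit. Every window that lies in a batch also lies in the preceding audit. By (4), the total contribution of a label to these sums is at most its potential. All other potentials are nonnegative, so $C\le\Psi$.

If batches have size at most $m$, each increment of $\Psi$ lies in $[0,4m]$. The multiplicative Chernoff bound for adapted increments then gives the tail estimate. This proves part 2 of Theorem 1.

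### 4.6 Certificate Size

**Lemma 3.** In an honest audit, a page is unsealed with probability at most $e^{-n}$. A sealed page needs $t$ tables, where $\Pr[t>k]\le e^{-k\ell/2}$ for all integers $k\ge1$.

*Proof.* The first bound is $(1-\min(1,n/w))^w\le e^{-n}$.

Let $N_j$ count the live nodes of depth $j$. Then $N_0=u$, and given $N_j$, the variable $N_{j+1}$ is $\mathrm{Bin}(2N_j,\tfrac12)$. So $N_j$ is a martingale, and
$$\mathbb E[e^{\theta N_{j+1}}\mid N_j]\le e^{(\theta+\theta^2/4)N_j}.$$
Replacing $\theta$ by $\theta+\theta^2/4$ lowers $1/\theta$ by at most $1/4$. Iterating $\ell$ times from $\theta=\ell^{-2}$ gives $\mathbb E\,e^{\theta N_\ell}\le e^{\theta(1+\eta/2)u}$. By Doob's inequality,
$$\Pr[\max_jN_j>kv]\le e^{\theta u(1+\eta/2-k(1+\eta))}\le e^{-k\theta u\eta/2}=e^{-k\ell/2}. \qquad\square$$

Different pages use independent coins, so the pages of an honest audit form a branching process. A page contributes at most one seal and $O(1)$ words of announcements. An opened claim contributes at most two workshares and $O(\sum_i\ell_i)=O(\log m)$ words.

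**Expected size.** By Lemma 3, the expected number of pages of any given stage is at most $\prod_{i<r}(1+2e^{-\ell_i/2})\le2$. The expected number of opened claims is therefore at most
$$2n_r+2\sum_{i<r}n_ie^{-n_i}=O(1).$$
This gives $O(r+1)$ workshares, and $O(\log m)$ words and verifier queries.

For each page, the miner needs to test only the children of live nodes for waivers. This takes $O(u\ell w)$ expected queries to $G$, which sums to $O(m)$ over the stages. Finding the seals and building the Merkle trees also take $O(m)$.

**Tail.** For a page of size $n_i$, let $S_i$ count the pages and opened claims in its part of the branching process, including the page itself. Put $\tau=2^{-\ell_*-1}$. We show by downward induction that
$$\mathbb E\,e^{\tau S_i}\le e^{r-i+1}.$$

For $i=r$, we have $\tau S_r=\tau(1+n_r)\le1$. For $i<r$, put $y=e^{r-i}$. Since $\ell_i\ge2^{r-i-1}\ell_*$, we have $ye^{-\ell_i/2}\le1/4$. Lemma 3 gives
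$$\mathbb E\,y^t\le y+\sum_{k\ge1}y^{k+1}e^{-k\ell_i/2}\le\tfrac43y,$$
and therefore
$$\mathbb E\,e^{\tau S_i}\le e^\tau\big(e^{-(1-\tau)n_i}+\tfrac43y\big)\le ey .$$

This bound holds for each audit conditionally on the past. By Markov's inequality, the sum of $S_0$ over $K$ audits exceeds $(K(r+1)+\kappa)/\tau$ with probability at most $e^{-\kappa}$. This completes the proof of Theorem 1. $\square$

### 4.7 Incentive Compatibility

Proportional splitting is concave in a party's own credit. Soundness in expectation is thus enough to bound its rewards.

**Theorem 2.** Run the mechanism of Section 3.3 under the assumptions of Section 2.2. Suppose that $0<\delta<1$, $\kappa\ge1$, and $\phi_j\mu\ge2\kappa/\delta^2$ for every party. Consider the rewards of the first $K$ epochs, and put $\xi=(L+2\omega+1)/(KL)$.

1. If all parties are honest, party $j$ receives between $(1-\delta)\phi_j$ and $\phi_j/(1-\delta)$ in every epoch.
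2. If a fixed coalition of power $\rho$ deviates arbitrarily, its expected fraction of the rewards is at most $\rho(1+\xi)/(1-\delta)$. The expected fraction of each honest party $j$ is at least $\phi_j(1-\delta)/(1+\xi)$.

Both statements hold up to an error, in probability for the first and additive for the second. It is the sum of $\mathsf{negl}$, the failure probabilities of the ledger and the signatures, and $(K+1)e^{-\kappa}$ per party.

*Proof.* By the Chernoff bound, an honest party fails to find $m_j$ workshares in an epoch with probability at most $e^{-\kappa}$. Disregard the failure events.

The certificate for batch $e$ is sent by round $(e+1)L$, and is stable by round $(e+1)L+\omega$. By the clock property, it precedes the block that settles epoch $e$. The honest credit $B$ is thus the same in every epoch. Since $(1-\delta)\phi_j\mu\le m_j\le\phi_j\mu$, part 1 follows, and in general
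$$(1-\delta)(1-\rho)\mu\le B\le(1-\rho)\mu .$$

Let $C_e$ be the credit of all other accounts for epoch $e$, and let $\bar C$ be its average over the $K$ epochs. All these epochs are settled by round $(1+\xi)KL$. Honest parties mine only under their own labels, so Theorem 1 gives $\mathbb E\,\bar C\le(1+\xi)\rho\mu$.

Apply Jensen's inequality over both the epochs and the execution. The coalition's expected fraction is at most $\mathbb E\bar C/(\mathbb E\bar C+B)$, and that of party $j$ is at least $m_j/(\mathbb E\bar C+B)$. Substituting the bounds proves part 2. $\square$

Up to the same error, a coalition can therefore raise its expected reward by at most a factor $(1+\xi)/(1-\delta)^2$. An epoch is settled at most $L+2\omega+1$ rounds after it ends, independently of $\delta$. A party with $\phi_j\mu=\Theta(\kappa/\delta^2)$ publishes $O(\log^*(\kappa/\delta))$ workshares per epoch in expectation, and any node can recompute all rewards from the ledger.

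## 5 Sampling Accuracy

Theorem 1 leaves some work unpaid until the next payout. We now determine what it costs to leave none.

A *$\delta$-fixed-cost PoW with budget $T$* consists of a prover and a deterministic verifier with two properties:

- The prover makes at most $T$ mining queries, and its output is accepted with probability at least $1-\delta$.
- Any algorithm within the bound $Q$ whose output is accepted with probability $a$ makes at least $(a-\delta)T$ mining queries in expectation.

We assume that $Q$ allows two runs of the prover and of the verifier.

**Theorem 3.** Let $0<\delta<1/4$.

1. For sufficiently large $\lambda$, there is a $\delta$-fixed-cost PoW with $T\ge\delta^{-2}$ whose verifier always makes $O(\log\frac1\delta\,\log^*\frac1\delta)$ queries to $H$. Its proofs have $O(\log^2\frac1\delta\,\log^*\frac1\delta)$ words.
2. In every $\delta$-fixed-cost PoW with $T\ge\delta^{-2}$, the verifier makes at least $\frac12\log\frac1\delta-3$ queries to $H$ in expectation on the prover's output.

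*Proof.* For part 1, the prover must obtain total credit $m=\lceil100\,\delta^{-3}\rceil$ on one account. While the outstanding credit $J$ exceeds $2^{\ell_*}$, it uses a batch of size $\lceil J/2\rceil$. It then uses one last batch, which is opened without any audit stage. Each batch is large enough to contain the preceding audit's windows. The prover thus mines exactly $m$ workshares and produces $O(\log m)$ certificates.

Put $T=\lceil(1+\delta/2)m/p_f\rceil$. By the Chernoff bound, $T$ queries suffice except with probability $\delta/3$. By Section 4.6, the certificates have $O(\log m\log^*m)$ pages and opened claims, except with probability $\delta/3+\mathsf{negl}$. The verifier rejects anything longer. By Theorem 1, acceptance probability $a$ requires at least $(am-\mathsf{negl})/p_f\ge(a-\delta)T$ expected mining queries.

For part 2, let $g$ be the verifier's expected number of queries to $H$. We may assume that $g\le\delta T$, since otherwise $g>1/\delta$. We may also assume that the prover makes exactly $T$ distinct queries. For $2^{k+1}\le T$, let $I_k$ be the $2^k$ queries that precede its last $2^k$. These sets are disjoint. Let $g_k$ be the probability that the verifier queries a point of $I_k$.

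Consider the following cheater. It runs the prover and the verifier, but answers the queries in $I_k$ consistently with its own random values. This run is distributed as an honest one. If the verifier avoids $I_k$, the cheater outputs the proof, on which the real verifier behaves identically. Otherwise, it rewinds the prover to the start of $I_k$ and finishes with the real oracle.

Each of the two runs fails with probability at most $\delta$, so the cheater succeeds with probability at least $1-2\delta$. Therefore
$$(1-3\delta)T\le T-2^k+g+2^{k+1}g_k,$$
which gives $g_k\ge\frac12-2\delta T/2^k$. Sum over the $k$ with $4\delta T\le2^k\le T/2$. There are at least $\log\frac1\delta-4$ of them, and the subtracted terms total at most $1$. $\square$

## 6 Discussion

**Tally in theory.** Accuracy places almost no demand on the number of published workshares. What matters is whether some work may wait for the next payout. If it may, $O(\log^*m)$ workshares suffice. If it may not, the answer is logarithmic in the inverse error, up to a $\log^*$ factor. That factor comes entirely from the seals, one per stage. We do not know whether it can be removed.

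**Tally in practice.** Our bounds hide the constant $2^{\ell_*}$, which is astronomically large. At realistic batch sizes, the protocol as specified opens the whole batch. Its cost is also per miner, whereas PRS samples all miners together. Finding a version with usable constants remains open.

**Scope of the incentive guarantee.** Theorem 2 concerns expected rewards, static power, and equal epoch rewards. It uses time epochs because its proof needs the honest credit to be the same in every period, which fails for block heights. It does not provide a strict incentive to publish host blocks.

## 7 Related Work

The accuracy question, and the use of workshares for proportional splitting, come from Aumayr et al. [2], who build on FruitChains [15]. Using one hash for several lotteries is due to Garay, Kiayias, and Leonardos [13]. Bobtail [7] reduces variance by combining $k$ hashes, with relative deviation of order $k^{-1/2}$.

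Back [4] raised the problem of efficiently verifiable, non-interactive cost functions with fixed cost. Coelho [10] gave a Merkle-tree PoW with almost constant honest effort, recently used for consensus in [12]. With $k$ openings, a fraction $t$ of that effort passes with probability about $t^k$. Approximate lower bound arguments [9] likewise need a number of elements inversely proportional to the relative gap. Theorem 3 answers Back's question in the sense of expected mining cost. It avoids the $1/\delta$ barrier because it requires only that cheating be unprofitable. For the same reason, it does not conflict with the impossibility of succinct arguments for computations that query the random oracle [5]. A succinct argument for a concrete hash circuit could also compress workshares, but it lies outside this model and requires proving each workshare's hash inside the argument.

SmartPool [14] is the closest protocol. We take from it the idea of committing to a batch and enforcing honesty in expectation by sampling. Its challenge comes from a later block, whereas ours comes from the miner's own paid work. Soundness in expectation is also the basis of rational proofs [3]. Campanelli and Datta [8] show that the Fiat–Shamir transform can destroy such guarantees.

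Finally, the iteration in Tally follows the pattern of proof composition for probabilistically checkable proofs [1, 6, 11]. What is specific to our setting is that the prover supplies its own randomness, at a price. The waivers and the potential argument ensure that only a cheating prover pays that price.
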